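\documentclass[11pt]{article}

\usepackage[letterpaper,left=3cm,top=2.5cm,right=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\setenumerate{label=(\alph*),topsep=0.2em,itemsep=0em}
\usepackage[numbers,sort&compress]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\Ao}{\mathbf A}
\newcommand{\Po}{\mathbf P}
\newcommand{\Wo}{\mathbf W}
\newcommand{\nn}{\boldsymbol\Phi}
\newcommand{\mm}{\boldsymbol\Psi}
\newcommand{\reg}{\mathcal R}
\newcommand{\Qreg}{\mathcal Q}
\newcommand{\nets}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\ess}{\Sigma_{\mathrm{ess}}}
\newcommand{\eps}{\varepsilon}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclareMathOperator{\Id}{Id}

\newtheorem{theorem}{Theorem}[section]
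\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Data-driven Morozov regularization without saturation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morozov regularization with the Hilbert space norm saturates at the rate $\sqrt\delta$ in the noise level $\delta$, however smooth the signal is. Its data-driven variant, DD-Morozov regularization, adds to the regularizer the squared residual of a weakly continuous and possibly noise-dependent network. We ask whether networks with a fixed Lipschitz bound can remove the saturation. We prove that they can if and only if the essential spectrum of $\Ao^*\Ao$, where $\Ao$ is the forward operator, does not accumulate at zero. For compact operators we construct a noise-independent network, arbitrarily close to the identity, with which the method matches the optimally truncated SVD up to a constant, for every signal and every noise level. For deconvolution on the whole space we determine the best rate over all networks as a function of the Lipschitz constant. We further show that networks reproducing the true signal always saturate, and that an arbitrarily small change of the Hilbert space norm removes this defect for every bounded operator.
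\end{abstract}

\section{Introduction}\label{sec:introduction}

We study the recovery of a signal $x\in\X$ from data
\begin{equation}\label{eq:ip}
 y_\delta=\Ao x+\eta_\delta\,,\qquad \norm{\eta_\delta}\le\delta\,,
\end{equation}
where $\Ao\colon\X\to\Y$ is a bounded linear operator and $\X,\Y$ are Hilbert spaces. If the range of $\Ao$ is not closed, the attainable accuracy depends on the smoothness of $x$. Write $\abs{\Ao}=(\Ao^*\Ao)^{1/2}$. On the source set $\M_\nu=\{\abs{\Ao}^\nu u\mid\norm u\le1\}$, the optimal order of the error is $\delta^{\nu/(\nu+1)}$. A regularization method saturates if its rate stops improving beyond some value of $\nu$. The truncated singular value decomposition (SVD) does not saturate, whereas quadratic variational methods typically do \cite{EHN}.

\subsection{Saturation of Morozov regularization}

Given a regularizer $\reg$, Morozov regularization solves
\begin{equation}\label{eq:morozov}
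 \min_{z\in\X}\reg(z)\quad\text{s.t.}\quad\norm{\Ao z-y_\delta}\le\delta\,.
\end{equation}
A general theory is given in \cite{GHS}. For $\reg=\norm{\cdot}^2/2$ this is Tikhonov regularization with the discrepancy principle. It is order optimal for $\nu\le1$, and Groetsch \cite{Groetsch} showed that it saturates at $\sqrt\delta$. Jin \cite{Jin} extended the saturation result to nonlinear operators.

Saturation can be postponed or avoided with a stronger regularizer. Hilbert scale norms move it to a larger value of $\nu$ \cite{Natterer}. Hohage and Miller \cite{HM} proved that Tikhonov regularization with Besov $B^0_{p,1}$ penalties attains the optimal H\"older rates without saturation for finitely smoothing operators. These penalties are not finite on all of $L^2$. Signals outside the domain of the penalty are treated by oversmoothing theory \cite{MH}, which uses a discrepancy level $\tau\delta$ with $\tau>1$.

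\subsection{Neural network regularizers}

Haltmeier, Kowar and Tiefenthaler \cite{HKT} introduced data-driven Morozov (DD-Morozov) regularization. It uses \eqref{eq:morozov} with the regularizer $\norm{\nn(z)-z}^2/2+\lambda\Qreg(z)$, where $\nn\colon\X\to\X$ is a weakly continuous network that may depend on $\delta$, and $\Qreg$ provides coercivity. They prove convergence without rates, and point out that the squared Hilbert space norm is a sufficient choice of $\Qreg$. This gives
\begin{equation}\label{eq:reg}
 \reg_{\nn}(z)=\frac12\norm{\nn(z)-z}^2+\frac\lambda2\norm z^2\,.
\end{equation}
The second term alone saturates. \emph{Can the network remove the saturation, and does it have to depend on the noise level to do so?}

We answer this question for every bounded operator. Let $L$ be a bound for the Lipschitz constant of $\nn-\Id$.
\begin{itemize}
\item For compact $\Ao$ and any $L,\lambda>0$, one explicit noise-independent network suffices. Its regularizer is convex, and for every $x\in\ker(\Ao)^\perp$ and every $\delta$ its worst-case error is at most a constant times that of the best truncated SVD (Theorem~\ref{thm:oracle}). The method is therefore order optimal under all source conditions at once.
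\item For general $\Ao$ and fixed $L,\lambda$, saturation can be removed exactly when the essential spectrum of $\abs\Ao$ does not accumulate at zero. Noise dependence does not enlarge this class of operators (Theorem~\ref{thm:char}).
\item If the spectrum contains an interval $[0,\sigma_0]$, the best error of any network on $\M_\nu$, $\nu\ge1$, has the exact order $\delta^{\nu/(\nu+1)}+\sqrt{\lambda\delta/(\lambda+L^2)}$ (Theorem~\ref{thm:sharp}). This determines how fast $L^2/\lambda$ must grow as $\delta\to0$.
\item Networks that reproduce the true signal saturate for every ill-posed problem (Theorem~\ref{thm:trained}). They become order optimal if $\Qreg$ is built from a suitable norm, which can be taken arbitrarily close to the Hilbert space norm (Theorem~\ref{thm:renorm}).
\end{itemize}

The closest earlier result is \cite{HM}, from which we take the idea that a penalty growing linearly in each new frequency band prevents saturation. In contrast to the penalties used there, ours is finite and within an arbitrarily small relative error of $\lambda\norm\cdot^2/2$. Moreover, our estimate covers every signal and holds at the exact discrepancy level $\delta$. The rates known for network Tikhonov regularization \cite{NETT,aNETT} rest on comparing the minimizer with the true signal. For the quadratic penalty such arguments stop at $\sqrt\delta$ \cite{HKM}, and they also do so for our network (Remark~\ref{rem:sublevel}). Null space networks \cite{SAH} attain higher rates, but inherit them from the linear filter that they post-process. Our lower bounds use the classical device of placing the noise along a singular vector \cite{Groetsch,Jin}.

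\subsection{Outline}

Section~\ref{sec:network} constructs the network, Section~\ref{sec:analysis} proves the error estimates, and Section~\ref{sec:saturation} proves the lower bounds and the characterization. Section~\ref{sec:application} applies the results to concrete operators and to trained networks. Section~\ref{sec:summary} summarizes them.

\section{Theory}\label{sec:theory}

From now on $\X,\Y$ are real Hilbert spaces, $\dim\X=\infty$, and $\Ao\ne0$ is bounded and may have a kernel. Weak continuity is meant sequentially. For $\lambda,L>0$ we write $\kappa\coloneqq1+L^2/\lambda$ and
\[
 \nets_L\coloneqq\{\nn\colon\X\to\X\mid \nn\text{ is weakly continuous and }\nn-\Id\text{ is $L$-Lipschitz}\}\,.
\]
No architecture is prescribed. For $\nn\in\nets_L$, problem \eqref{eq:morozov} with the regularizer \eqref{eq:reg} has a solution whenever it is feasible \cite[Lemma~2.3]{HKT}. The worst-case error $e_{\nn}(x,\delta)$ is the supremum of $\norm{z-x}$ over all data \eqref{eq:ip} and all corresponding solutions $z$. For a set $\M$ we put $e_{\nn}(\M,\delta)\coloneqq\sup_{x\in\M}e_{\nn}(x,\delta)$.

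The essential spectrum $\ess$ of $\abs\Ao$ consists of those $\sigma$ for which the spectral projection of every neighborhood has infinite rank. By Weyl's criterion, this is equivalent to the existence of unit vectors $u_n\rightharpoonup0$ with $\abs\Ao u_n-\sigma u_n\to0$. Let $\Pi_\sigma$ be the spectral projection of $\abs\Ao$ for $[\sigma,\infty)$. Our benchmark is
\begin{equation}\label{eq:omega}
 \omega(x,\delta)\coloneqq\inf_{0<\sigma\le\norm\Ao}\Bigl(\norm{x-\Pi_\sigma x}+\frac\delta\sigma\Bigr)\,.
\end{equation}
Up to a factor $\sqrt2$, this is the worst-case error of the truncated SVD whose truncation level is chosen with knowledge of $x$.

\begin{remark}[Order optimality]\label{rem:optimal}
We recall why $\omega$ is optimal under general source conditions; compare \cite{MP}. Let $\psi$ be continuous and strictly increasing with $\psi(0)=0$, let $\M=\{\psi(\abs\Ao)u\mid\norm u\le1\}$, and let $\delta\le\norm\Ao\psi(\norm\Ao)$. Denote by $\ell$ the supremum of $\min\{\psi(s),\delta/s\}$ over all spectral values $s>0$ of $\abs\Ao$. Approximate eigenvectors give pairs $\pm x\in\M$ with $\norm{\Ao x}\le\delta$ and $\norm x$ arbitrarily close to $\ell$. Both are compatible with $y_\delta=0$, so every method has worst-case error at least $\ell$ on $\M$. Inserting the smallest spectral value $\sigma$ with $\sigma\psi(\sigma)\ge\delta$ into \eqref{eq:omega} gives $\omega(x,\delta)\le2\ell$ on $\M$. For $\M_\nu$ we have $\ell\le\delta^{\nu/(\nu+1)}$, with equality if $\delta^{1/(\nu+1)}$ is a spectral value.
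\end{remark}

\subsection{Network architecture}\label{sec:network}

The network has a parameter $c\in(0,1)$, and its first layer splits the signal into frequency bands.

\begin{assumption}\label{ass:bands}\mbox{}
\begin{enumerate}[label=(B\arabic*),leftmargin=3em]
\item\label{b1} $\Po_0,\Po_1,\dots$ are orthogonal projections on $\X$ with mutually orthogonal ranges.
\item\label{b2} There are $q\in(0,c)$ and $0<m\le M$ such that, for all $x\in\X$,
\[
 m^2\sum_{l\ge0}q^{2l}\norm{\Po_lx}^2\le\norm{\Ao x}^2\le M^2\sum_{l\ge0}q^{2l}\norm{\Po_lx}^2\,.
\]
\end{enumerate}
\end{assumption}

Such bands exist for every operator, see \eqref{eq:bands}. By \ref{b2}, the $\Po_l$ sum to the projection onto $\ker(\Ao)^\perp$. We abbreviate
\[
 x_l\coloneqq\Po_lx\,,\qquad x_{\ge n}\coloneqq\sum_{l\ge n}x_l\,,\qquad \Wo_jx\coloneqq\sum_{l\ge j}\frac{x_l}{l-j+1}\,,\qquad b\coloneqq\frac1{\sqrt{1-c}}\,.
\]
The norms $\norm{x_l}$ are passed from fine to coarse bands through the recurrent unit
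\[
 \varphi(s,t)\coloneqq ct+\sqrt{s^2+(1-c)^2t^2}\,.
\]
More precisely, for $0\le j\le n$ we define $p_{j,n}\colon\X\to[0,\infty)$ by
\begin{equation}\label{eq:recursion}
 p_{j,n}(x)=\varphi\Bigl(\frac{\norm{x_n}}{n-j+1},\,p_{j,n+1}(x)\Bigr)\,,
\end{equation}
where the recursion is started with the value $0$ at an index that is then sent to infinity. Iterating a two-dimensional norm is a known construction in Banach space theory, see \cite{Kalton}. Our unit grows at least linearly in $t$, like an $\ell^1$-norm, but only quadratically in $s$ when $s\ll t$. The latter keeps the result comparable to an $\ell^2$-norm.

With an orthonormal sequence $(f_j)_{j\ge0}$ in $\X$, the network is
\begin{equation}\label{eq:network}
 \nn_\star(x)\coloneqq x+\eps\sum_{j\ge0}g_j(x)f_j\,,\qquad g_j\coloneqq p_{j,j}\,,\qquad\eps\coloneqq\frac{L}{\sqrt2\,b}\,.
\end{equation}
For the case that $\Po_0$ has infinite rank we also need the \emph{biased network} $\nn_\circ$. It is defined in the same way, except that $g_0(x)\coloneqq\varphi(1,p_{0,1}(x))$.

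\begin{lemma}[Properties of the network]\label{lem:network}
Each $p_{j,n}$ is a well-defined seminorm. It is a non-decreasing function of $(\norm{x_l})_{l\ge n}$ and satisfies
\begin{equation}\label{eq:pbounds}
 \norm{\Wo_jx_{\ge n}}\le p_{j,n}(x)\le b\norm{\Wo_jx_{\ge n}}\,,\qquad
 \eps^2\sum_{j\ge J}p_{j,j}(x)^2\le L^2\norm{x_{\ge J}}^2\quad(J\ge0)\,.
\end{equation}
For $\nn\in\{\nn_\star,\nn_\circ\}$, the map $\nn-\Id$ is $L$-Lipschitz and $\reg_{\nn}$ is continuous and strongly convex. If all $\Po_l$ have finite rank, then $\nn_\star\in\nets_L$. If $\Po_l$ has finite rank for all $l\ge1$, then $\nn_\circ\in\nets_L$.
\end{lemma}

\begin{proof}
On $[0,\infty)^2$ the function $\varphi$ is convex, positively homogeneous, and non-decreasing and $1$-Lipschitz in each variable. Expanding $\varphi^2$ and using
\[
 (1-c)t^2\le t\sqrt{s^2+(1-c)^2t^2}\le(1-c)t^2+\frac{s^2}{2(1-c)}
\]
gives $s^2+t^2\le\varphi(s,t)^2\le b^2s^2+t^2$. By induction, the recursion started at a finite index yields monotone seminorms that satisfy the first two inequalities in \eqref{eq:pbounds}, with the sums cut off at that index. These seminorms increase with the starting index. Their limit therefore exists and has the stated properties. The last inequality in \eqref{eq:pbounds} follows from $\sum_{k\ge1}k^{-2}\le2$.

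For both networks the $g_j$ are convex and non-negative, and $\abs{g_j(x)-g_j(x')}\le p_{j,j}(x-x')$. For the biased $g_0$ the difference is even bounded by $p_{0,1}(x-x')$. This gives the Lipschitz bound and the claims on $\reg_{\nn}$. If $\Po_l$ has finite rank for all $l\ge n$, then $x\mapsto\Wo_jx_{\ge n}$ is compact, so $p_{j,n}$ tends to zero along weakly null sequences. Under the respective rank conditions, each $g_j$ is thus weakly continuous. A bounded sequence in $\ell^2$ that converges coordinatewise converges weakly. Hence the network is weakly continuous.
\end{proof}

In particular, \eqref{eq:morozov} has a unique solution for both networks and all data \eqref{eq:ip}, whatever the ranks are. For a continuous convex functional $F$ we denote by $F'(z;h)$ the one-sided directional derivative, which satisfies $F'(z;x-z)\le F(x)-F(z)$. The next lemma says that the sensitivity of $g_j$ to a band decays not much faster than $c^n$.

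\begin{lemma}[Derivatives]\label{lem:derivative}
For either network, every $z\in\X$ and every $j\ge0$, there are positive numbers $(w_{j,n})_{n\ge j}$ with $w_{j,j}=1$ such that
\begin{align}
 w_{j,l}&\le(n-l+1)\,c^{\,l-n}\,w_{j,n} &&\text{for } j\le l\le n\,,\label{eq:weights}\\
 g_j'(z;h)&\le\sum_{l=j}^{n-1}w_{j,l}\norm{h_l}+w_{j,n}\,(n-j+1)\,p_{j,n}'(z;h)&&\text{for } n>j,\ h\in\X\,.\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
For each $l\ge j$ we claim that there is $\theta_l\in[c,1]$, independent of $h$, with
\begin{equation}\label{eq:onestep}
 p_{j,l}'(z;h)\le\frac{\norm{h_l}}{l-j+1}+\theta_l\,p_{j,l+1}'(z;h)\,.
\end{equation}
At non-zero points of $[0,\infty)^2$ the function $\varphi$ is differentiable with $\partial_s\varphi\in[0,1]$ and $\partial_t\varphi\in[c,1]$, so \eqref{eq:onestep} follows from the chain rule. If both arguments in \eqref{eq:recursion} vanish at $z$, it follows with $\theta_l=1$ from $\varphi(s,t)\le s+t$. For $j=l=0$ the same estimate holds with the biased $g_0$ on the left, whose first argument is constant.

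Set $w_{j,n}\coloneqq\theta_j\cdots\theta_{n-1}/(n-j+1)$. Iterating \eqref{eq:onestep} gives \eqref{eq:chain}. Inequality \eqref{eq:weights} follows from $\theta_i\ge c$ and $n-j+1\le(n-l+1)(l-j+1)$.
\end{proof}

\subsection{Convergence analysis}\label{sec:analysis}

\begin{theorem}[Error estimate]\label{thm:error}
Let Assumption~\ref{ass:bands} hold. There is a constant $C$, depending only on $c$, $q$, $M/m$ and $\kappa$, such that
\[
 e_{\nn_\star}(x,\delta)\le C\Bigl(\norm{x_{\ge J}}+\frac{\delta}{mq^J}\Bigr)
 \qquad\text{for all } x\in\ker(\Ao)^\perp,\ \delta>0,\ J\ge1\,.
\]
The same holds for $\nn_\circ$, with $C$ depending in addition on an upper bound for $\norm x$.
\end{theorem}

The proof shows that the reconstruction has a last non-zero band $N$. If $N$ is far beyond $J$, the Lagrange multiplier is large, and this controls the error up to an intermediate band $K$. Between $K$ and $N$ the weights in $\Wo_j$ are comparable, and there the network controls the error.

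\begin{proof}
Dividing $\Ao,y_\delta,\delta$ by $m$ and the regularizer $\reg$ by $\lambda$, we may assume $m=\lambda=1$. We write $C$ for varying constants with the stated dependence. Let $z$ solve \eqref{eq:morozov}, and set $v\coloneqq x-z$ and $E\coloneqq\norm{x_{\ge J}}+\delta q^{-J}$. Removing a kernel component of $z$ changes neither $\Ao z$ nor $g_j(z)$, and it decreases $\norm z$. Hence $z\in\ker(\Ao)^\perp$, and we work in this subspace. By \ref{b2},
\begin{equation}\label{eq:split}
 \norm{v_l}\le q^{-l}\norm{\Ao v}\quad(l\ge0)\,,\qquad
 \norm v\le q^{-n}\norm{\Ao v}+E+\norm{z_{\ge n}}\quad(n\ge J)\,.
\end{equation}
Since $\norm{\Ao v}\le2\delta$, the choice $n=J$ proves the claim if $\norm{z_{\ge J}}\le\sqrt\kappa\,E$. We therefore assume $\norm{z_{\ge J}}>\sqrt\kappa\,E$.

Write $\reg=\reg_0+\reg_1$, where $\reg_0(u)$ and $\reg_1(u)$ are the sums of $(\eps^2g_j(u)^2+\norm{u_j}^2)/2$ over $j<J$ and over $j\ge J$, respectively. Then
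\begin{equation}\label{eq:R0}
 \reg_0'(z;h)=\sum_{j<J}\bigl(\eps^2g_j(z)\,g_j'(z;h)+\inner{z_j,h_j}\bigr)\,,
\end{equation}
and convexity together with \eqref{eq:pbounds} gives
\begin{equation}\label{eq:R1}
 \reg_1'(z;v)\le\reg_1(x)-\reg_1(z)\le\frac\kappa2E^2-\frac12\norm{z_{\ge J}}^2<0\,.
\end{equation}

\emph{Step 1: Optimality conditions.} We have $v\ne0$ and thus $\Ao v\neq0$. By strict convexity of the ball in $\Y$, the point $(x+z)/2$ satisfies the constraint strictly. The Kuhn--Tucker theorem provides $\mu\ge0$ such that $z$ minimizes $\reg+\frac\mu2\norm{\Ao(\cdot)-y_\delta}^2$ and $\mu(\norm{\Ao z-y_\delta}-\delta)=0$. Consequently $\reg'(z;h)\ge\mu\inner{y_\delta-\Ao z,\Ao h}$ for all $h$. If $\mu>0$, expanding $\norm{(y_\delta-\Ao z)-\Ao v}^2\le\delta^2=\norm{y_\delta-\Ao z}^2$ gives $\inner{y_\delta-\Ao z,\Ao v}\ge\norm{\Ao v}^2/2$. Using \eqref{eq:R1}, we obtain for any $\mu\ge0$
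\begin{equation}\label{eq:kkt}
 -\reg'(z;h)\le\mu\delta\norm{\Ao h}\quad\text{for all }h\,,\qquad\frac\mu2\norm{\Ao v}^2\le\reg_0'(z;v)\,.
\end{equation}

\emph{Step 2: The last non-zero band.} With the weights of Lemma~\ref{lem:derivative}, put $\gamma_n\coloneqq\sum_{j<J}g_j(z)w_{j,n}$ for $n\ge J$. These numbers are positive because $g_0(z)>0$. By \eqref{eq:weights},
\begin{equation}\label{eq:gamma}
 \gamma_l\le(n-l+1)\,c^{\,l-n}\,\gamma_n\qquad\text{for }J\le l\le n\,.
\end{equation}
Let $n\ge J$ and $h=-z_{\ge n}$. Monotonicity gives $\reg_1'(z;h)\le0$, and homogeneity gives $p_{j,n}'(z;h)=-p_{j,n}(z)$. Because $l-j+1\le(l-n+1)(n-j+1)$ for $j\le n\le l$, \eqref{eq:pbounds} implies $(n-j+1)p_{j,n}(z)\ge\norm{\Wo_nz}$. From \eqref{eq:chain}, \eqref{eq:R0}, \eqref{eq:kkt} and \ref{b2} we conclude
\[
 \eps^2\gamma_n\norm{\Wo_nz}\le\mu\delta\norm{\Ao z_{\ge n}}\le\mu\delta\,Mq^n\norm{\Wo_nz}\,\sup_{k\ge0}\,(k+1)q^k\,.
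\]
Thus
\begin{equation}\label{eq:active}
 \gamma_n\le C\mu\delta q^n\qquad\text{whenever }n\ge J\text{ and }z_{\ge n}\ne0\,.
\end{equation}
If this applied to all $n\ge J$, then \eqref{eq:gamma} and $q<c$ would force $\gamma_J=0$. Hence there is a largest index $N\ge J$ with $z_N\ne0$.

\emph{Step 3: A lower bound for $\reg_0'(z;v)$.} Fix $\beta\in(0,1/2)$, depending only on $c$ and $q$, with $q^{1-2\beta}<c$. Set
\[
 d\coloneqq N-J\,,\qquad K\coloneqq J+\lfloor\beta d\rfloor\,,\qquad H\coloneqq q^{-K}\norm{\Ao v}\,.
\]
Then $N\ge2K-J+(1-2\beta)d$. Inequalities \eqref{eq:gamma} and \eqref{eq:active} with $n=N$ give
\[
 \gamma_K\le C(d+1)c^{-d}\mu\delta q^N\le C(d+1)\Bigl(\frac{q^{1-2\beta}}{c}\Bigr)^{d}\mu\delta q^{2K-J}\le C\mu q^{2K}E\,.
\]
With \eqref{eq:kkt} this yields
\begin{equation}\label{eq:lower}
 \gamma_KH^2/E\le C\,\reg_0'(z;v)\,.
\end{equation}

\emph{Step 4: An upper bound for $\reg_0'(z;v)$.} Let $j<J$. We estimate the terms of \eqref{eq:chain} for $n=K$ and $h=v$. By \eqref{eq:weights} and \eqref{eq:split},
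\begin{equation}\label{eq:head}
 \sum_{l=j}^{K-1}w_{j,l}\norm{v_l}\le w_{j,K}H\sum_{i\ge1}(i+1)(q/c)^i\le Cw_{j,K}H\,.
\end{equation}
Further, $K-j+1\ge\beta d+(J-j)\ge\beta(N-j+1)$, and $z_l=0$ for $l>N$. Hence \eqref{eq:pbounds} gives
\[
 (K-j+1)\,p_{j,K}'(z;v)\le(K-j+1)\bigl(p_{j,K}(x)-p_{j,K}(z)\bigr)\le bE-\beta\norm{z_{\ge K}}\,.
\]
It remains to bound $\inner{z_j,v_j}$. The term $l=j$ in \eqref{eq:head} shows $\norm{v_j}\le Cw_{j,K}H$. We have $\norm{z_j}\le g_j(z)$ by \eqref{eq:pbounds}, except for the biased $g_0$. In that case $g_0(z)\ge1$ and $\norm{\nn_\circ(0)}=\eps\le L$, so $\reg(z)\le\reg(x)$ gives $\norm{z_0}\le\sqrt\kappa\,(1+\norm x)\,g_0(z)$. In all cases $\inner{z_j,v_j}\le Cg_j(z)w_{j,K}H$. Inserting these estimates into \eqref{eq:R0}, we get
\begin{equation}\label{eq:upper}
 \reg_0'(z;v)\le\gamma_K\bigl(CH+CE-\eps^2\beta\norm{z_{\ge K}}\bigr)\,.
\end{equation}

Combining \eqref{eq:lower} with \eqref{eq:upper} and dividing by $\gamma_K$ gives $H^2/E+\norm{z_{\ge K}}\le C(H+E)$. This implies first $H\le CE$ and then $\norm{z_{\ge K}}\le CE$. Now \eqref{eq:split} with $n=K$ completes the proof.
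\end{proof}

For an arbitrary operator and $0<\sigma_*\le\norm\Ao$, the spectral bands
\begin{equation}\label{eq:bands}
 \Po_0\coloneqq\Pi_{\sigma_*/2}\,,\qquad\Po_l\coloneqq\Pi_{2^{-l-1}\sigma_*}-\Pi_{2^{-l}\sigma_*}\quad(l\ge1)
\end{equation}
satisfy Assumption~\ref{ass:bands} with $q=1/2$, $c=3/4$, $m=\sigma_*/2$ and $M=\norm\Ao$.

\begin{theorem}[Oracle inequality]\label{thm:oracle}\mbox{}
\begin{enumerate}
\item\label{oa} Let $\nn=\nn_\star$ be built from \eqref{eq:bands} with $\sigma_*=\norm\Ao$. Then
\begin{equation}\label{eq:oracle}
 e_{\nn}(x,\delta)\le C\,\omega(x,\delta)\qquad\text{for all }x\in\ker(\Ao)^\perp,\ \delta>0\,,
\end{equation}
where $C$ depends only on $\kappa$. If $\Ao$ is compact, then $\nn\in\nets_L$.
\item\label{ob} Suppose $\ess\cap(0,\sigma_*]=\emptyset$, and let $\nn=\nn_\circ$ be built from \eqref{eq:bands}. Then $\nn\in\nets_L$, and \eqref{eq:oracle} holds with $C$ depending only on $\kappa$, $\norm\Ao/\sigma_*$ and an upper bound for $\norm x$.
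\end{enumerate}
\end{theorem}

\begin{proof}
Given $0<\sigma\le\norm\Ao$, let $J\ge1$ be minimal with $2^{-J}\norm\Ao\le\sigma$. Then $2^{J-1}\le\norm\Ao/\sigma$, and therefore
\[
 \norm{x_{\ge J}}=\norm{x-\Pi_{2^{-J}\sigma_*}x}\le\norm{x-\Pi_\sigma x}\,,\qquad
 \frac\delta{mq^J}\le\frac{4\norm\Ao}{\sigma_*}\,\frac\delta\sigma\,.
\]
Both estimates now follow from Theorem~\ref{thm:error}. For compact $\Ao$ all $\Po_l$ have finite rank, and in \ref{ob} this holds for $l\ge1$. Lemma~\ref{lem:network} gives $\nn\in\nets_L$.
\end{proof}

Since $\omega(x,\delta)\to0$ as $\delta\to0$, the method converges in norm for every $x\in\ker(\Ao)^\perp$. By Remark~\ref{rem:optimal} it is order optimal on every source set. In case \ref{oa} the constant does not depend on the source set or on the operator.

\subsection{Saturation analysis}\label{sec:saturation}

The lower bounds use two facts. First, if $y_\delta=\Ao(x+h)$ with $\norm{\Ao h}=\delta$, then expanding the constraint shows that every feasible $z$ satisfies
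\begin{equation}\label{eq:test}
 \norm{\Ao(z-x)}^2\le2\inner{\Ao(z-x),\Ao h}\le2\norm{\Ao^*\Ao h}\,\norm{z-x}\,.
\end{equation}
Second, weak continuity forces the regularizer to grow quadratically along weakly null sequences.

\begin{lemma}[Weakly null perturbations]\label{lem:null}
Let $\nn\in\nets_L$, $z\in\X$, $h_n\rightharpoonup0$ and $\norm{h_n}\to t$. Then
\[
 \frac\lambda2t^2-o(1)\le\reg_{\nn}(z+h_n)-\reg_{\nn}(z)\le\frac{\kappa\lambda}2t^2+o(1)\,.
\]
\end{lemma}

\begin{proof}
The vectors $d_n\coloneqq(\nn-\Id)(z+h_n)-(\nn-\Id)(z)$ satisfy $d_n\rightharpoonup0$ and $\norm{d_n}\le L\norm{h_n}$. Expanding the squares, the middle term equals $\frac12\norm{d_n}^2+\frac\lambda2\norm{h_n}^2+o(1)$.
\end{proof}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $0<\sigma_0\in\ess$ and $\nu>0$. There are $C_0,\delta_0>0$, depending only on $\norm\Ao$, $\sigma_0$ and $\nu$, with the following property. For all $\lambda,L>0$, $\nn\in\nets_L$, $0<\delta\le\delta_0$ and $\sigma\in\ess$ with $\sigma^2\ge C_0\kappa\delta$, we have $e_{\nn}(\M_\nu,\delta)\ge\delta/(8\sigma)$.
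\end{lemma}

\begin{proof}
Put $r\coloneqq(\sigma_0/2)^\nu$, $\delta_0\coloneqq r\sigma_0/4$ and $C_0\coloneqq49\norm\Ao^3/(r\sigma_0^2)$. Assume $e_{\nn}(\M_\nu,\delta)<\delta/(8\sigma)$, and define
\[
 F(x)\coloneqq\min\{\reg_{\nn}(z)\mid\norm{\Ao z-\Ao x}\le\delta/2\}\,.
\]
We show that $F$ then grows too slowly on $\M_\nu$ to be compatible with the quadratic term in \eqref{eq:reg}.

Let $x,x'\in\M_\nu$ with $\norm{\Ao x-\Ao x'}\le\delta/2$. Weyl's criterion gives $h_n\rightharpoonup0$ with $\norm{\Ao h_n}=\delta$, $\norm{h_n}\to\delta/\sigma$ and $\norm{\Ao^*\Ao h_n}\to\sigma\delta$. Let $z_n$ solve \eqref{eq:morozov} for the data $\Ao(x+h_n)$. By \eqref{eq:test} and our assumption, $\norm{\Ao(z_n-x)}\le\delta/2$ for large $n$. If $z'$ attains $F(x')$, then $\norm{\Ao z'-\Ao x}\le\delta$, so $z'+h_n$ is feasible for these data. Hence $F(x)\le\reg_{\nn}(z_n)\le\reg_{\nn}(z'+h_n)$ for large $n$, and Lemma~\ref{lem:null} yields
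\begin{equation}\label{eq:step}
 F(x)\le F(x')+\frac{\kappa\lambda}2\,\frac{\delta^2}{\sigma^2}\le F(x')+\frac\lambda2\,\frac\delta{C_0}\,.
\end{equation}
Choose an orthonormal sequence $(u_n)$ in the range of $\Pi_{\sigma_0/2}$. The segment from $0$ to $ru_n$ lies in $\M_\nu$. Divide it into $\lceil2r\norm\Ao/\delta\rceil\le3r\norm\Ao/\delta$ equal pieces and apply \eqref{eq:step} to each of them. This gives
\begin{equation}\label{eq:slow}
 F(ru_n)\le F(0)+\frac\lambda2\,\frac{3r\norm\Ao}{C_0}\,.
\end{equation}

Let $\zeta_n$ attain $F(ru_n)$. By \eqref{eq:slow} this sequence is bounded, so along a subsequence $\zeta_n\rightharpoonup\zeta$ and $\norm{\zeta_n-\zeta}\to t$. Since $\Ao\zeta_n-r\Ao u_n\rightharpoonup\Ao\zeta$, we have $\norm{\Ao\zeta}\le\delta/2$ and thus $\reg_{\nn}(\zeta)\ge F(0)$. Lemma~\ref{lem:null} and \eqref{eq:slow} give $t^2\le3r\norm\Ao/C_0$. On the other hand, $\norm{\Ao(\zeta_n-\zeta)}\ge r\sigma_0/2-\delta\ge r\sigma_0/4$, so $t\ge r\sigma_0/(4\norm\Ao)$. Together these imply $C_0\le48\norm\Ao^3/(r\sigma_0^2)$, a contradiction.
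\end{proof}

In the next two theorems the infimum is taken separately for each $\delta$, so noise-dependent networks are included.

\begin{theorem}[Characterization]\label{thm:char}
For fixed $\lambda,L>0$ and $\nu>1$ the following are equivalent.
\begin{enumerate}
\item\label{ca} Zero is not an accumulation point of $\ess$.
\item\label{cb} There is $\nn\in\nets_L$ such that $\reg_{\nn}$ is convex and the oracle inequality \eqref{eq:oracle} holds on every bounded subset of $\ker(\Ao)^\perp$, with a constant depending on the subset.
\item\label{cc} $\inf_{\nn\in\nets_L}e_{\nn}(\M_\nu,\delta)=o(\sqrt\delta)$ as $\delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:oracle}\ref{ob} shows that \ref{ca} implies \ref{cb}. By Remark~\ref{rem:optimal}, \ref{cb} gives $e_{\nn}(\M_\nu,\delta)=O(\delta^{\nu/(\nu+1)})$ and hence \ref{cc}. If \ref{ca} fails, take positive $\sigma_k\in\ess$ with $\sigma_k\to0$, and put $\delta_k\coloneqq\sigma_k^2/(C_0\kappa)$. For large $k$, Lemma~\ref{lem:lower} gives $e_{\nn}(\M_\nu,\delta_k)\ge\sqrt{\delta_k/(64C_0\kappa)}$ for all $\nn\in\nets_L$. Thus \ref{cc} fails.
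\end{proof}

\begin{theorem}[Sharp rate]\label{thm:sharp}
Let the spectrum of $\abs\Ao$ contain $[0,\sigma_0]$ for some $\sigma_0>0$, and let $\nu\ge1$. There are $C,\delta_1>0$, depending only on $\norm\Ao$, $\sigma_0$ and $\nu$, such that for all $\lambda,L>0$ and $0<\delta\le\delta_1$,
\[
 \frac1C\Bigl(\delta^{\frac\nu{\nu+1}}+\sqrt{\delta/\kappa}\Bigr)\le\inf_{\nn\in\nets_L}e_{\nn}(\M_\nu,\delta)\le C\Bigl(\delta^{\frac\nu{\nu+1}}+\sqrt{\delta/\kappa}\Bigr)\,.
\]
The upper bound is attained by a linear network.
\end{theorem}

\begin{proof}
Take $\delta_1\coloneqq\min\{\delta_0,\sigma_0^{\nu+1}\}$. Remark~\ref{rem:optimal} gives the lower bound $\delta^{\nu/(\nu+1)}$. Spectral values that are not isolated are essential, so $[0,\sigma_0]\subseteq\ess$. If $C_0\kappa\delta\le\sigma_0^2$, Lemma~\ref{lem:lower} with $\sigma^2=C_0\kappa\delta$ gives the lower bound $\sqrt{\delta/(64C_0\kappa)}$. Otherwise $\sqrt{\delta/\kappa}<\sqrt{C_0}\,\delta/\sigma_0\le C\delta^{\nu/(\nu+1)}$, and the first bound suffices.

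For the upper bound let $\sigma\coloneqq\delta^{1/(\nu+1)}$ and $\nn\coloneqq\Id-L(\Id-\Pi_\sigma)$. Then $\reg_{\nn}(z)=\frac\lambda2(\norm{\Pi_\sigma z}^2+\kappa\norm{z-\Pi_\sigma z}^2)$. Let $x\in\M_\nu$, let $z$ solve \eqref{eq:morozov}, and put $v\coloneqq x-z$ and $v'\coloneqq v-\Pi_\sigma v$. Expanding $\reg_{\nn}(z)\le\reg_{\nn}(x)$ and using $\norm{\Ao v}\le2\delta$ gives
\[
 \kappa\norm{v'}^2\le2\inner{\Pi_\sigma x,v}+2\kappa\inner{x-\Pi_\sigma x,v'}\le4\norm\Ao^{\nu-1}\delta+2\kappa\sigma^\nu\norm{v'}\,.
\]
Hence $\norm{v'}\le2\sigma^\nu+2(\norm\Ao^{\nu-1}\delta/\kappa)^{1/2}$. Finally, $\norm{\Pi_\sigma v}\le2\delta/\sigma=2\sigma^\nu$.
\end{proof}

\begin{remark}[Comparison with the true signal is not enough]\label{rem:sublevel}
Let $\Ao$ be compact, $\nn=\nn_\star\in\nets_L$ and $0\ne x\in\ker(\Ao)^\perp$. Suppose $s\coloneqq\delta/(2\norm{\Ao x})\le1$, and put $t\coloneqq\norm x\sqrt{s/(2\kappa)}$. For an orthonormal sequence $(u_n)$ consider $z_n\coloneqq(1-s)x+tu_n$. By Lemma~\ref{lem:null} and the homogeneity of $\reg_{\nn}$, for large $n$ we have $\reg_{\nn}(z_n)<\reg_{\nn}(x)$ and $\norm{\Ao z_n-\Ao x}\le\delta$. Yet $\liminf\norm{z_n-x}\ge t$, which is of order $\sqrt\delta$. So no argument based on these two inequalities alone can prove Theorem~\ref{thm:oracle}.
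\end{remark}

\section{Application}\label{sec:application}

\subsection{Examples of forward operators}

\paragraph{Finitely smoothing operators:}
The network need not know the SVD. Let $\X=L^2(\mathbb T^D)$, let $\Po_l$ project onto the Fourier modes $k$ with $2^l\le(1+\abs k^2)^{1/2}<2^{l+1}$, and let $c=3/4$. If $\norm{\Ao(\cdot)}$ is equivalent to the $H^{-a}$-norm for some $a\ge1/2$, then \ref{b2} holds with $q=2^{-a}<c$. Theorem~\ref{thm:error} gives the optimal rate $\delta^{s/(s+a)}$ for all $x\in B^s_{2,\infty}$ and all $s>0$. One and the same network serves all these operators, smoothness classes and noise levels.

\paragraph{Deconvolution:}
Convolution with a non-zero integrable kernel $k$ is compact on $L^2(\mathbb T^D)$, so a fixed network removes the saturation. On $L^2(\R^D)$, the function $\abs{\hat k}$ is continuous and vanishes at infinity, so the spectrum of $\abs\Ao$ is $[0,\norm\Ao]$. By Theorem~\ref{thm:sharp}, the optimal rate on $\M_\nu$ with $\nu>1$ is then attainable if and only if $L^2/\lambda$ grows at least like $\delta^{-(\nu-1)/(\nu+1)}$. For this problem the regularizer must depend on the noise level.

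\subsection{Trained networks}

The network $\nn_\star$ is not differentiable, and it fixes no signal outside $\ker(\Ao)$. The training in \cite{HKT} aims instead at $\nn(x)\approx x$ for true signals $x$. The next result shows that neither feature of $\nn_\star$ can be avoided. The case $\nn_\delta=\Id$ is the classical saturation theorem.

\begin{theorem}[Saturation of accurate or smooth networks]\label{thm:trained}
Let $\Ao$ have non-closed range, fix $\lambda,L>0$ and $x\in\X$, and let $\nn_\delta\in\nets_L$ for $\delta>0$. Assume one of the following.
\begin{enumerate}
\item\label{ta} $x\ne0$ and $\norm{\nn_\delta(x)-x}=O(\sqrt\delta)$.
\item\label{tb} $\nn_\delta=\nn$ is independent of $\delta$, has a Lipschitz continuous Fr\'echet derivative near $x$, and $\nabla\reg_{\nn}(x)\ne0$.
\end{enumerate}
Then $\limsup_{\delta\to0}e_{\nn_\delta}(x,\delta)/\sqrt\delta>0$.
\end{theorem}

\begin{proof}
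Write $\reg_\delta\coloneqq\reg_{\nn_\delta}$. Set $\xi\coloneqq\lambda x$ in case \ref{ta} and $\xi\coloneqq\nabla\reg_{\nn}(x)$ in case \ref{tb}. There is $B>0$ such that, for small $\delta$ and all $z$ in a fixed neighborhood of $x$,
\begin{equation}\label{eq:taylor}
 \abs{\reg_\delta(z)-\reg_\delta(x)-\inner{\xi,z-x}}\le B\norm{z-x}\bigl(\norm{z-x}+\sqrt\delta\bigr)\,.
\end{equation}
This follows from the Lipschitz bound in case \ref{ta} and from Taylor's formula in case \ref{tb}. Fix $\tau\in(0,1)$ with $48B\tau\norm\Ao<\norm\xi$.

As the range is not closed, the spectral subspace of $\abs\Ao$ for $[\sigma/2,\sigma]$ is non-trivial for arbitrarily small $\sigma>0$. For such $\sigma$ put $\delta\coloneqq\tau^2\sigma^2$, and choose $h$ in this subspace with $\norm{\Ao h}=\delta$ and $\inner{\xi,h}\le0$. Then $\norm h\le2\tau\sqrt\delta$ and $\norm{\Ao^*\Ao h}\le\sigma\delta$. Let $z$ solve \eqref{eq:morozov} for the data $\Ao(x+h)$, and suppose $\norm{z-x}\le\tau\sqrt\delta/8$. Then \eqref{eq:test} gives $\norm{\Ao(z-x)}\le\delta/2$, so
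\[
 z'\coloneqq z+h-\frac{\delta\,\xi}{2\norm\Ao\norm\xi}
\]
is feasible. For small $\sigma$, both $z$ and $z'$ lie within $3\tau\sqrt\delta$ of $x$. Thus \eqref{eq:taylor} gives
\[
 \reg_\delta(z')-\reg_\delta(z)\le-\frac{\delta\norm\xi}{2\norm\Ao}+24B\tau\delta<0\,,
\]
which contradicts the minimality of $z$. Hence $e_{\nn_\delta}(x,\delta)>\tau\sqrt\delta/8$ for arbitrarily small $\delta$.
\end{proof}

One can keep a trained network and still avoid saturation, by moving our construction into the additional regularizer $\Qreg$. That term only needs to be weakly lower semicontinuous, so no spectral condition is required.

\begin{theorem}[Change of norm]\label{thm:renorm}
For every bounded $\Ao\neq0$ and every $\kappa>1$ there is a norm $\norm\cdot_\star$ with $\norm\cdot\le\norm\cdot_\star\le\sqrt\kappa\norm\cdot$ and the following property. Let $\lambda>0$, $L_0\ge0$, $\mm\in\nets_{L_0}$ and $x\in\ker(\Ao)^\perp$. For data \eqref{eq:ip}, every solution $z$ of \eqref{eq:morozov} with $\reg(z)=\frac12\norm{\mm(z)-z}^2+\frac\lambda2\norm z_\star^2$ satisfies
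\[
 \norm{z-x}\le C\Bigl(1+\frac{L_0}{\sqrt\lambda}\Bigr)\omega(x,\delta)+\frac{\norm{\mm(x)-x}}{\sqrt\lambda}\,,
\]
where $C$ depends only on $\kappa$.
\end{theorem}

\begin{proof}
Take $\nn_\star$ as in Theorem~\ref{thm:oracle}\ref{oa} with $L^2=\kappa-1$, and put $\norm z_\star^2\coloneqq\norm z^2+\eps^2\sum_jg_j(z)^2$. By Lemma~\ref{lem:network} this is a norm with the stated bounds. By Theorem~\ref{thm:oracle}\ref{oa}, the feasible point $z_\star$ of smallest $\norm\cdot_\star$-norm satisfies $\norm{z_\star-x}\le C\omega(x,\delta)$. The feasible set and the functional $\norm\cdot_\star^2-\norm\cdot^2$ are convex, so $\norm z_\star^2\ge\norm{z_\star}_\star^2+\norm{z-z_\star}^2$. Together with $\reg(z)\le\reg(z_\star)$ this gives
\[
 \sqrt\lambda\,\norm{z-z_\star}\le\norm{\mm(z_\star)-z_\star}\le\norm{\mm(x)-x}+L_0\norm{z_\star-x}\,.
\]
The triangle inequality completes the proof.
\end{proof}

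For $\mm=\Id$ the theorem concerns the classical residual method. Its saturation disappears under an arbitrarily small equivalent change of the norm.

\paragraph{Scope of the results:}
The network $\nn_\star$ is constructed, not trained, and we make no claim about its numerical performance. The constant in \eqref{eq:oracle} has not been optimized, and our bound for it grows as $\kappa\to1$. The lower bounds concern the regularizer \eqref{eq:reg}. They do not cover total variation as the additional term, which is used in the experiments of \cite{HKT}.

\section{Summary}\label{sec:summary}

We determined when the network in DD-Morozov regularization can overcome the saturation caused by the Hilbert space norm. Under a fixed Lipschitz bound this is possible exactly when the essential spectrum does not accumulate at zero. In that case a single noise-independent network with a convex regularizer is order optimal under all source conditions. When the spectrum fills an interval starting at zero, the regularizer must depend on the noise level, and we found the sharp relation between Lipschitz constant and rate. Networks that reproduce the true signal saturate, but become order optimal after an arbitrarily small change of the norm in the additional regularizer.

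\end{document}
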